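# Approximate trajectory control of neural field equations with localized constant-in-time inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensory stimulus or a stimulation current is often held fixed in time and reaches only part of the cortex. This article asks what such an input can make the rest of a neural field do. We work in $L^p(\mathbb R^d)$, $2\le p<\infty$, with a non-decreasing Lipschitz transfer function $f$. The Fourier transform of the kernel is assumed to decay exponentially and to be nonzero almost everywhere, as for a difference of Gaussians. Let $E$ be any bounded set of positive measure. We characterize the functions $f$ for which constant-in-time inputs on $E$ make an Amari-type field follow *every prescribed trajectory* outside $E$, with arbitrary accuracy. This happens if and only if $f(2s)-f(s)$ is unbounded above and below and the two tails of $f$ share a growth exponent. The horizon, the coupling strength and the initial state are arbitrary, and no spectral condition is needed. Two-step inputs have the same property if and only if $f$ is onto, and otherwise no class of inputs on $E$ has it. For the activity-based model, constant inputs have it if and only if $f$ is onto. Sigmoids are therefore excluded at full amplitude. If $f'(0)>0$, however, they produce every trajectory up to a small contrast factor. In $L^2$ and up to such a factor, they also produce every final pattern for all bounded integrable even kernels that satisfy a necessary injectivity condition. The results are qualitative and give no bound on the size of the input.

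**Key words.** Nonlinear control, step controllability, tracking, localized inputs, neural field equations, visual illusions.

**MSC codes.** 93C20, 93B05, 92C20, 45K05.

## 1. Introduction

The neural field models of Wilson and Cowan [17] and Amari [2] describe cortical activity as a function of position and time. They are a standard tool for relating a stimulus to the activity it evokes. We consider the Amari-type equation

$$\partial_t a=-\alpha a+\mu\,\omega* f(a)+I,\qquad a(\cdot,0)=a_0, \tag{NF}$$

and its activity-based counterpart

$$\partial_t a=-\alpha a+\mu f(\omega* a+I),\qquad a(\cdot,0)=a_0, \tag{AB}$$

on $\mathbb R^d\times[0,T]$. Here $\alpha>0$ is a decay rate, $\mu>0$ a coupling strength, $\omega$ a connectivity kernel, $f$ a transfer function and $I$ the input.

Inputs that do not vary in time are of special interest, because they model still images and direct-current stimulation. Tamekue, Prandi and Chitour [14] showed that they steer (NF) between two states in short time. Tamekue and Ching [13] constructed such inputs exactly when the horizon is short or $\mu\|\omega\|_1<\alpha/2$. Under a spectral condition, they also gave explicit inputs with endpoint error $O(T^2)$. They left (AB) open [13, Section 4]. Finite networks are treated in [12]. In [13, 14] the input acts on all of $\mathbb R^d$, and only the final state is prescribed.

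The application proposed in [13, Section 5] calls for more. The aim there is to design a stimulus that induces a given visual illusion. In the motivating experiments of Billock and Tsou [3], the patterned stimulus occupies one part of the visual field. The illusion appears in another part, and it may move. Particular stimuli of this kind are analyzed in [15] and, with flicker, in [5]. The corresponding control question is:

> *Which trajectories can a constant input, confined to a small set $E$, induce outside $E$?*

Little is known about localized inputs even when they vary in time. Bombach and Ragni [6] proved stabilizability from thick sets under restrictions on the coupling. They asked for the sharp geometric condition for approximate controllability.

For a class of analytic kernels, we show that the answer to the question above can be "all of them, approximately", and we determine exactly for which $f$ this is so. In that case, one constant input on $E$ reproduces outside $E$ the effect of any given input that varies in time and acts everywhere. It does so simultaneously for all initial states in a ball. We obtain the analogous characterization for (AB), and low-contrast results for sigmoids.

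The mechanism is a chain of relays inside $E$. A constant input makes a tiny subset of $E$ fire with a certain time course. Through the kernel, this subset sends out a signal with almost any spatial profile and with a new time course. The signal drives a second subset, which produces a third time course, and so on. The tails of $f$ decide whether the time courses obtained in this way span everything.

Several ingredients come from elsewhere. Approximation of arbitrary functions by solutions of nonlocal equations is known from the work of Dipierro, Savin and Valdinoci [7]. Its space-time versions [11, 18] use exterior data that depend on time. Analytic kernels were used for unique continuation in [9]. The successive enlargement of the set of available inputs follows the saturation method [1, 10], and Lemma B.3 is a spatial form of chattering [16]. Lemma A.2(a) is an integrated relative of the theorem of Drasin and Shea on Pólya peaks [8].

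Section 2 states the results, and Section 3 applies them to common transfer functions. Sections 4 and 5 discuss their limits and their meaning for visual illusions. The main proofs are in Appendix A and use three lemmas from Appendix B.

**Notation 1.1.** Throughout, $d\ge1$ and $\alpha,\mu,T>0$ are arbitrary, $2\le p<\infty$, and $1/p+1/q=1$. The set $E\subset\mathbb R^d$ is measurable with $|E|>0$, and $F=\mathbb R^d\setminus E$. On $Y=C([0,T];L^p(\mathbb R^d))$ we use

$$\|b\|=\sup_t\|b(t)\|_p,\qquad \|b\|_F=\sup_t\|b(t)\|_{L^p(F)}.$$

For a bounded measurable set $G$, let $\Sigma(G)$ be the space of simple functions that vanish outside $G$. We put

$$Ku=\mu\,\omega*u,\qquad \mathcal Vg(t)=\int_0^te^{-\alpha(t-s)}g(s)\,ds,\qquad \theta(t)=\mathcal V1(t)=\frac{1-e^{-\alpha t}}{\alpha}.$$

The adjoint $K^*$ has kernel $\mu\,\omega(-x)$. Inputs belong to $L^1(0,T;L^p)$, and $a_I\in Y$ is the solution with input $I$. An *input on $E$* is one that vanishes on $F$. A *$k$-step input* is constant in time on each interval of some partition of $[0,T]$ into $k$ intervals.

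**Assumptions 1.2.** The function $f$ is non-decreasing and $1$-Lipschitz, with $f(0)=0$. The kernel is real and belongs to $L^1\cap L^\infty$. Where stated, we also assume

$$\widehat\omega\neq0\ \text{ a.e.},\qquad |\widehat\omega(\xi)|\le Ce^{-r|\xi|}\quad\text{for some }C,r>0. \tag{K}$$

**Remark 1.3.** Every nonzero finite linear combination of Gaussians satisfies (K). This includes the differences of Gaussians used in [13, 14, 15]. Condition (K) requires no symmetry.

## 2. Main results

**Definition 2.1 (Universality).** A class of inputs on $E$ is *universal* for (NF), or for (AB), if the following holds. For every $m\in Y$ and $\varepsilon>0$, the class contains an input $I$ whose solution with $a_0=m(0)$ satisfies

$$\|a_I-m\|_F\le\varepsilon.$$

### 2.1. Trajectories at full amplitude

The tails of $f$ are the functions $f_\pm(s)=\pm f(\pm s)$, $s\ge0$. Suppose that $f_\pm$ is unbounded. Let $\underline\gamma_\pm$ be the supremum of the real numbers $\gamma$ for which there are $c,s_0>0$ with

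$$f_\pm(\lambda s)\ge c\,\lambda^\gamma f_\pm(s)\qquad\text{for all }\lambda\ge1,\ s\ge s_0.$$

Let $\overline\gamma_\pm\in[0,\infty]$ be the infimum of those $\gamma$ for which the reverse inequality holds with some $c,s_0>0$. These are the Matuszewska indices [4, Section 2.1]. Assumptions 1.2 give $0\le\underline\gamma_\pm\le1$. We write $\Gamma_\pm=[\underline\gamma_\pm,\overline\gamma_\pm]$. For example, a tail comparable to $s^\gamma$ has $\Gamma_\pm=\{\gamma\}$.

**Definition 2.2 (Tail conditions).** The function $f$ satisfies the *tail conditions* if

- **(T1)** both $f_+(2s)-f_+(s)$ and $f_-(2s)-f_-(s)$ are unbounded on $(0,\infty)$, and
- **(T2)** $\Gamma_+\cap\Gamma_-\neq\emptyset$.

The next three statements are proved in Sections A.1–A.4.

**Theorem 2.3.** *Assume (K) and let $E$ be bounded. For equation (NF):*

1. *Constant-in-time inputs on $E$ are universal if and only if $f$ satisfies the tail conditions.*
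2. *Two-step inputs on $E$ are universal if $f(\mathbb R)=\mathbb R$.*
3. *If $f(\mathbb R)\ne\mathbb R$, even the class of all inputs on $E$ is not universal.*

**Theorem 2.4.** *Assume (K) and let $E$ be bounded. Constant-in-time inputs on $E$ are universal for (AB) if and only if $f(\mathbb R)=\mathbb R$. If $f(\mathbb R)\neq\mathbb R$, no class of inputs on $E$ is universal.*

In the positive cases we prove more: the input can be chosen without knowing the initial state.

**Theorem 2.5.** *Assume (K), let $E$ be bounded, and consider one of the following cases:*

- *(NF) with constant inputs, under the tail conditions;*
- *(NF) with two-step inputs, with $f(\mathbb R)=\mathbb R$;*
- *(AB) with constant inputs, with $f(\mathbb R)=\mathbb R$.*

*For every $J\in L^1(0,T;L^p(\mathbb R^d))$ and $\varepsilon>0$, there is an input $I$ on $E$ of the stated type, taking finitely many values, such that*

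$$\|a_I-a_J\|_F\le\varepsilon\,(1+\|a_0\|_p)\qquad\text{for every initial state }a_0\in L^p(\mathbb R^d). \tag{2.1}$$

One additional step controls the final state on $E$ as well. The proof is in Section A.5.

**Corollary 2.6.** *Assume (K) and $f(\mathbb R)=\mathbb R$. For all $a_0,a_1\in L^p(\mathbb R^d)$ and $\varepsilon>0$, there is a three-step input on $E$ whose solution of (NF) satisfies $\|a(T)-a_1\|_p\le\varepsilon$. Under the tail conditions, two steps suffice.*

*If instead $f$ is bounded, then, with or without (K), equation (NF) is approximately controllable in $L^p(\mathbb R^d)$ by inputs on $E$ if and only if $|F|=0$.*

This answers the geometric question of [6] in these two cases, for every coupling strength.

### 2.2. Sigmoids: trajectories and patterns up to contrast

If $f$ is bounded, every solution of (NF) with an input on $E$ satisfies

$$|a(t)-e^{-\alpha t}a_0|\le\mu\|\omega\|_1\|f\|_\infty/\alpha\quad\text{on }F. \tag{2.2}$$

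Thus the amplitude cannot be prescribed freely. The next theorem, proved in Section A.6, shows that the shape can. Its second part replaces (K) by the condition

$$\phi\in L^2(\mathbb R^d),\quad \phi=0\text{ on }E,\quad \omega*\phi=0\quad\Longrightarrow\quad\phi=0. \tag{U}$$

**Theorem 2.7.** *Consider (NF), and let $f$ be differentiable at $0$ with $f'(0)>0$.*

1. *Assume (K). For every $m\in Y$ and $\varepsilon>0$ there is a simple function $I$, vanishing on $F$, with the following property. For all small $\delta>0$, the solution with initial state $\delta m(0)$ and constant input $\delta I$ satisfies $\|\delta^{-1}a-m\|_F\le\varepsilon$.*
2. *Let $p=2$, let $f$ be bounded, and let $\omega$ be even. Assume (U). For every $a_1\in L^2(F)$, every $\varepsilon>0$ and all sufficiently small $\delta>0$, there is a constant input on $E$ whose solution with $a_0=0$ satisfies*
$$\|\delta^{-1}a(T)-a_1\|_{L^2(F)}\le\varepsilon.$$
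*If (U) fails, this conclusion is false even for time-dependent inputs on $E$.*

Condition (U) holds for every $E$ when $\widehat\omega\ne0$ almost everywhere. This covers every nonzero kernel with exponential decay, including the wizard hat of [13] and compactly supported kernels.

## 3. The tail conditions in practice

If $f_\pm(2s)-f_\pm(s)$ is bounded, then $f_\pm(s)=O(\log s)$. Hence (T1) holds whenever both tails grow faster than a logarithm. For odd $f$, condition (T2) is automatic. The table gives the least number of steps needed for universality, for bounded $E$ and under (K).

| Transfer function | (NF) | (AB) |
|---|---|---|
| linear, leaky rectifier, or any $f$ with two linearly growing tails | 1 | 1 |
| odd, with $f(s)/\log s$ unbounded as $s\to\infty$ | 1 | 1 |
| $\operatorname{arsinh}s$, for which (T1) fails | 2 | 1 |
| $f_+(s)=s$ and $f_-(s)=\sqrt{1+s}-1$, for which (T2) fails | 2 | 1 |
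| rectifier, softplus or sigmoid | impossible | impossible |

The third and fourth rows show that the two models have different control properties under constant inputs.

## 4. Comments on the results and perspectives

Theorem 2.3 needs some hypothesis on the kernel. If $\omega$ has compact support, every solution obeys the input-free equation far from $E$, with a coupling term that involves only values on $F$. This constraint passes to the limit.

In Theorem 2.7(2), the boundedness of $f$ cannot be dropped. Take $f(s)=s$, $d=1$, $\omega=\mathbf 1_{[-1,1]}$ and $E=(-\frac14,\frac14)$, so that (U) holds. For a constant input on $E$, the function $v=KI$ vanishes outside $[-2,2]$ and is constant on $[-\frac34,\frac34]$. Hence $\|v\|_2\le2\|v\|_{L^2(F)}$. Starting from rest, we have on $F$

$$a(T)=\sum_{n\ge1}\mathcal V^n\theta(T)\,K^{n-1}v=\mathcal V\theta(T)\,(v+e),\qquad\|e\|_2\le\frac{2\mu T}{1-2\mu T}\|v\|_2,$$

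provided $2\mu T<1$. For small $\mu T$, nonzero targets supported outside $[-2,2]$ are therefore out of reach at every contrast. With this kernel, a sigmoid field produces patterns that a linear field cannot.

The two steps in Corollary 2.6 cannot in general be reduced to one. For constant $I$ and $a_0=0$, estimate (B.1) gives $\|a(T)-\theta(T)I\|_p\le\frac12\theta(T)\|I\|_p$ when $T$ is small. Then $\|a(T)\|_{L^p(F)}\le\|a(T)\|_{L^p(E)}$ for every constant input on $E$.

Our inputs may be very large and finely structured, and the contrast $\delta$ may be very small. We do not estimate these quantities. We also do not describe the trajectories that a sigmoid field can follow at a fixed contrast.

## 5. What do the results say about visual illusions?

In [14, 15], a percept is represented by the sign of the cortical activity, which does not depend on contrast. Fix a bounded region $\Omega\subset F$ and a black-and-white pattern $a_1:\Omega\to\{-1,1\}$, extended by zero. Under the hypotheses of Theorem 2.7(2), some static stimulus on $E$ produces this pattern at time $T$. By Chebyshev's inequality, the exceptional subset of $\Omega$ has measure at most $\varepsilon^2$. Under (K), Theorem 2.7(1) does the same for moving patterns, such as drifting stripes. Within the model, and over a finite horizon, apparent motion therefore needs no flicker.

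It follows that the mere existence of a localized stimulus inducing a given percept cannot test the model. A test has to constrain the amplitude or resolution of the stimulus, or impose a perceptual threshold on the response.

## 6. Conclusion

For kernels satisfying (K), the number of steps needed to track arbitrary trajectories outside a bounded set depends only on the tails of the transfer function. It does not depend on the set, the horizon or the coupling strength. For (NF), one step suffices, or two are needed, or tracking is impossible. For (AB), one step suffices whenever tracking is possible. When $f'(0)>0$, saturation limits the amplitude of the activity that a static stimulus induces from rest in (NF), but not its shape.

## Appendix A. Proofs of the main results

For $b\in Y$, which we call a *drive*, let $S(b)\in Y$ be the solution of

$$a=b+\mathcal VKf(a);$$

see Lemma B.1. The solution of (NF) is $a_I=S(e^{-\alpha t}a_0+\mathcal VI)$. In Sections A.1–A.4, condition (K) holds and $E$ is bounded.

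### A.1. The saturation step

Define a pseudo-distance on $Y$ by

$$\Delta(w,w')=\sup_{b\in Y}\frac{\|S(b+w)-S(b+w')\|_F}{1+\|b\|}.$$

Since $S$ is Lipschitz, $\Delta(w,w')\le C\|w-w'\|$. Translations are continuous, because

$$\Delta(w+c,w'+c)\le(1+\|c\|)\,\Delta(w,w').$$

Fix $\zeta_0\in\{\theta,1\}$. Let $\mathcal D=\{\zeta_0u:u\in\Sigma(E)\}$, and let $\mathcal W$ be the $\Delta$-closure of $\mathcal D$ in $Y$. Continuity of translations gives first $\mathcal D+\mathcal W\subset\mathcal W$, and then $\mathcal W+\mathcal W\subset\mathcal W$. Put

$$\mathcal Z=\{\zeta\in C([0,T]):\ \zeta u\in\mathcal W\ \text{ for all }u\in\Sigma(E)\},$$

$$\mathcal G=\{g\in L^1(0,T):\ (\mathcal Vg)\,v\in\mathcal W\ \text{ for all }v\in L^p(\mathbb R^d)\}.$$

Both are linear spaces, $\mathcal G$ is closed, and

$$\zeta_0\in\mathcal Z,\qquad\mathcal V\mathcal G\subset\mathcal Z. \tag{A.1}$$

Let $\mathcal C$ be the closed convex hull of $\{f(\zeta):\zeta\in\mathcal Z\}$ in $L^1(0,T)$. It contains $0$. Its recession cone

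$$\mathcal R=\{g:\ \lambda g\in\mathcal C\text{ for all }\lambda>0\}$$

is closed and convex, and $\mathcal C+\mathcal R\subset\mathcal C$. Since $0\in\mathcal C$, we also have

$$g_n\in\varepsilon_n\mathcal C,\quad0<\varepsilon_n\to0,\quad g_n\to g\text{ in }L^1\quad\Longrightarrow\quad g\in\mathcal R. \tag{A.2}$$

**Proposition A.1.** *One has $\mathcal R\cap(-\mathcal R)\subset\mathcal G$.*

*Proof.* Suppose that $\mathbb Rg\subset\mathcal C$. Fix $v\in L^p$ and $\varepsilon\in(0,1)$. Constants below may depend on $g$ and $v$, but not on $\varepsilon$.

Choose $G\subset E$ with $0<|G|\le\varepsilon^q$. By Lemma B.2, there is a finite sum $u=\sum_ic_i\mathbf 1_{G_i}$, with disjoint $G_i\subset G$, such that $\|Ku-v\|_p\le\varepsilon$. Since $c_ig\in\mathcal C$, there are finite convex combinations with

$$\Big\|\sum_j\lambda_{ij}f(\zeta_{ij})-c_ig\Big\|_{L^1(0,T)}\le\varepsilon,\qquad\zeta_{ij}\in\mathcal Z.$$

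By Lemma B.3, there are disjoint sets $G_{ij}\subset G_i$ with

$$\sum_{i,j}\|f(\zeta_{ij})\|_{L^1(0,T)}\,\big\|K(\mathbf 1_{G_{ij}}-\lambda_{ij}\mathbf 1_{G_i})\big\|_p\le\varepsilon.$$

The drive $z=\sum\zeta_{ij}\mathbf 1_{G_{ij}}$ belongs to $\mathcal W$, and $f(z)=\sum f(\zeta_{ij})\mathbf 1_{G_{ij}}$. The three approximations give

$$\|\mathcal VKf(z)-(\mathcal Vg)v\|\le\varepsilon+\mu\|\omega\|_p|G|\,\varepsilon+\|g\|_{L^1}\,\varepsilon\le C\varepsilon.$$

In particular, $\|\mathcal VKf(z)\|\le C$. Since $z=0$ on $F$, estimate (B.2) yields

$$\Delta(z,\mathcal VKf(z))\le C|G|^{1/q}\le C\varepsilon.$$

Hence $\Delta(z,(\mathcal Vg)v)\le C\varepsilon$. As $\varepsilon$ is arbitrary, $(\mathcal Vg)v\in\mathcal W$. ∎

### A.2. Time courses produced by the tails

**Lemma A.2.** *Assume (T1), and let $\zeta\in\mathcal Z$ be positive on $(0,T]$.*

*(a) If $\gamma\in\Gamma_+\cap\Gamma_-$ is finite, then $\pm\zeta^\gamma\in\mathcal R$.*

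*(b) If $0\in\Gamma_+\cap\Gamma_-$ and $\zeta(t)\ge ct$ for some $c>0$, then $\pm\log\zeta\in\mathcal R$.*

*Proof.* We treat the sign $+$, using $f_+$. The sign $-$ follows in the same way from $f(-s\zeta)=-f_-(s\zeta)$.

(a) By scaling, assume $\zeta\le1$. Let $h(x)=e^{-\gamma x}f(e^x)$. Fix a large integer $n$ and put $h_k=\int_{(k-1)n}^{kn}h$, which is positive for $k\ge n$. We claim that there are $j>i\ge n$ with

$$n(h_i+h_j)\le H:=\int_{in}^{jn}h. \tag{A.3}$$

Suppose not. Then $\sum_{k=i}^jh_k\le(n+1)(h_i+h_j)$ for all $j\ge i\ge n$. There are two cases.

- Suppose $\liminf h_j=0$. The sums $P_i=\sum_{k\ge i}h_k$ satisfy $P_i\le(n+1)h_i$, so $P_{i+1}\le\frac n{n+1}P_i$. Hence $h_j\le C\rho^{j-i}h_i$ for $j\ge i\ge n$, with $\rho<1$.
- Suppose $\liminf h_j>0$. The sums $P_j=\sum_{k=n}^jh_k$ satisfy $P_j\le Mh_j$ for some $M>1$, so $P_{j-1}\le(1-1/M)P_j$. Hence $h_i\le C\rho^{j-i}h_j$ for $j\ge i\ge n$, with $\rho<1$.

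Monotonicity of $f$ gives $h(x)\le e^{\gamma(y-x)}h(y)$ for $x\le y$. In particular,

$$C^{-1}h_k\le h(x)\le Ch_{k+2}\qquad\text{for }x\in[kn,(k+1)n].$$

Thus, for some $\eta>0$ and all large $x\le y$, the first case gives $h(y)\le Ce^{-\eta(y-x)}h(x)$. The second gives $h(x)\le Ce^{-\eta(y-x)}h(y)$. These inequalities imply $\overline\gamma_+\le\gamma-\eta$ and $\underline\gamma_+\ge\gamma+\eta$, respectively. Each contradicts $\gamma\in\Gamma_+$, which proves (A.3).

Now set

$$g_n=\frac1H\int_{in}^{jn}f(e^x\zeta)\,e^{-\gamma x}\,dx=\frac{\zeta^\gamma}H\int_{in+\log\zeta}^{jn+\log\zeta}h.$$

The first expression shows that $0\le g_n\le1$ and that $g_n\in\varepsilon_n\mathcal C$, where

$$\varepsilon_n=\frac1H\int_{in}^{jn}e^{-\gamma x}\,dx\le\frac1{f(e^{n^2})}\longrightarrow0.$$

The second expression and (A.3) give $|g_n-\zeta^\gamma|\le1/n$ wherever $\zeta\ge e^{-n}$. Dominated convergence and (A.2) prove (a).

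(b) By (a), $\pm1\in\mathcal R$, so $\mathcal C$ is invariant under addition of constants. We may again assume $\zeta\le1$.

Suppose first that $\overline\gamma_+>0$. The argument for the sign $+$ in (a) used only $\gamma\in\Gamma_+$. It therefore gives $(\zeta^\gamma-1)/\gamma\in\mathcal R$ for all small $\gamma>0$. These functions tend to $\log\zeta$ in $L^1$ as $\gamma\to0$.

Suppose now that $\overline\gamma_+=0$. Then $\chi(x)=f(e^x)$ grows more slowly than every exponential. For $0<\eta<\frac12$, the function

$$D(y)=\int_{\mathbb R}e^{-\eta|x-y|}\chi'(x)\,dx$$

is finite and satisfies $e^{-\eta|z|}\le D(y+z)/D(y)\le e^{\eta|z|}$. It is unbounded by (T1). Choose $y$ with $D(y)\ge\eta^{-2}$, and put

$$g_\eta=\frac1{D(y)}\int_{\mathbb R}e^{-\eta|x-y|}\big(f(e^x\zeta)-f(e^x)\big)\,dx=-\int_{\log\zeta}^0\frac{D(y+z)}{D(y)}\,dz.$$

The weight in the first integral has total mass $2/(\eta D(y))\le2\eta$, so $g_\eta\in2\eta\,\mathcal C$. As $\eta\to0$, the functions $g_\eta$ tend to $\log\zeta$ pointwise on $(0,T]$. They are dominated by $2\zeta^{-1/2}\in L^1$. We conclude by (A.2). ∎

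### A.3. Proof of Theorem 2.5 and of the positive parts of Theorems 2.3 and 2.4

We use two elementary facts.

- The functions $\mathcal V^k1$, $k\ge1$, span a dense subspace of $L^1(0,T)$. Indeed, they vanish at $0$, and their derivatives $t^{k-1}e^{-\alpha t}/(k-1)!$ span a dense subspace of $C([0,T])$.
- If $g\in L^1(0,T)$ is strictly monotone, so is the running average
$$\frac{\mathcal Vg(t)}{\theta(t)}=\frac{\int_0^te^{\alpha s}g(s)\,ds}{\int_0^te^{\alpha s}\,ds}.$$

**Step 1: if $\zeta_0=\theta$ and the tail conditions hold, then $\mathcal G=L^1(0,T)$.**

The number $\gamma=\max(\underline\gamma_+,\underline\gamma_-)\in[0,1]$ lies in $\Gamma_+\cap\Gamma_-$. We combine Lemma A.2, Proposition A.1 and (A.1).

*Case $\gamma=1$.* Every element of $\mathcal Z$ that is positive on $(0,T]$ lies in $\mathcal G$. By induction, $\mathcal V^k1\in\mathcal Z\cap\mathcal G$ for all $k\ge1$. Hence $\mathcal G=L^1$.

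*Case $0<\gamma<1$.* We have $\theta^\gamma\in\mathcal G$, so $\zeta=\mathcal V(\theta^\gamma)\in\mathcal Z$. The ratio $\rho=\zeta/\theta$ extends to a continuous, strictly increasing function on $[0,T]$. For small $|c|$,

$$\theta^\gamma(1+c\rho)^\gamma=(\theta+c\zeta)^\gamma\in\mathcal G.$$

The Taylor coefficients in $c$ belong to the closed subspace $\mathcal G$. Since $\binom\gamma k\ne0$, we obtain $\theta^\gamma\rho^k\in\mathcal G$ for all $k\ge0$. By the Weierstrass theorem, $\mathcal G=L^1$.

*Case $\gamma=0$.* The function $g=1+\log(\theta(T)/\theta)$ belongs to $\mathcal G$. It is strictly decreasing and at least $1$. Hence $\zeta=\mathcal Vg\in\mathcal Z$ and $\zeta\ge\theta$. The ratio $\rho=\theta/\zeta$ extends to a continuous, strictly increasing function on $[0,T]$. For $|c|<1$,

$$\log(1+c\rho)=\log(\zeta+c\theta)-\log\zeta\in\mathcal G.$$

Thus $\mathcal G$ contains $1$ and all powers of $\rho$, and again $\mathcal G=L^1$.

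**Step 2: if $\zeta_0=1$ and $f(\mathbb R)=\mathbb R$, then $\mathcal G=L^1(0,T)$.**

Here $\mathcal C$ contains all constants, so it is invariant under addition of constants. Let $\zeta\in\mathcal Z$ with $|\zeta|\le1$. Fix $0<\eta<\frac12$ and put $\lambda=(1+\eta)/(1-\eta)$.

The function $H(R)=f(R)-f(-R)$ tends to infinity and is at most $2R$. Hence there are arbitrarily large $R$ with

$$H((1+\eta)R)\le\lambda^2H((1-\eta)R),$$

since otherwise $H$ would grow at least quadratically. Choose such an $R$ with $B:=\frac\eta2H((1-\eta)R)\ge1/\eta$, and define

$$\Lambda(y)=\frac1{2R}\int_{-R}^R\big(f(s+\eta Ry)-f(s)\big)\,ds.$$

Since $s+\eta R\zeta\in\mathcal Z$, we have $\Lambda(\zeta)\in\mathcal C$. Moreover $\Lambda(0)=0$ and, for $|y|\le1$,

$$\Lambda'(y)=\frac\eta2\big(f(R+\eta Ry)-f(-R+\eta Ry)\big)\in[B,\lambda^2B].$$

Thus $\Lambda(\zeta)/B\to\zeta$ uniformly as $\eta\to0$, and $\zeta\in\mathcal R$ by (A.2). Since $\mathcal Z$ is a linear space, Proposition A.1 gives $\mathcal Z\subset\mathcal G$. By (A.1), every $\mathcal V^k1$ belongs to $\mathcal G$, and $\mathcal G=L^1$.

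**Step 3: proof of (2.1).**

In the situation of Step 1 or Step 2, the set $\mathcal W$ is additive, norm-closed, and contains every product $(\mathcal Vg)v$. It therefore contains every $w\in Y$ with $w(0)=0$.

For (NF) with constant inputs, take $\zeta_0=\theta$, $w=\mathcal VJ$ and $b=e^{-\alpha t}a_0$. Since $\theta u=\mathcal Vu$, the relation $w\in\mathcal W$ gives (2.1).

For (NF) with two-step inputs, take $\zeta_0=1$. Choose $u\in\Sigma(E)$ with $\Delta(u,\mathcal VJ)\le\varepsilon/2$, and put

$$I_\tau(t)=\big(\alpha+\tau^{-1}\mathbf 1_{[0,\tau]}(t)\big)u.$$

As $\tau\to0$, the drive $\mathcal VI_\tau$ tends to $(\alpha\theta+e^{-\alpha t})u=u$ in $L^1(0,T;L^p)$. Both drives vanish on $F$, so (B.1) gives $\Delta(\mathcal VI_\tau,u)\to0$. This proves (2.1).

For (AB), Gronwall's lemma gives $\|a_J-a_{J'}\|\le C\int_0^T\|J-J'\|_p\,dt$, uniformly in $a_0$. We may thus assume that $J\in Y$ and $J(0)=0$. For an input $I\in Y$, the function $v_I=\omega*a_I+I$ satisfies

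$$v_I=S(e^{-\alpha t}\omega*a_0+I),\qquad a_I=e^{-\alpha t}a_0+\mu\mathcal Vf(v_I).$$

Consequently,

$$\|a_I-a_J\|_F\le\mu T\,\big(1+\|\omega\|_1\|a_0\|_p\big)\,\Delta(I,J).$$

With $\zeta_0=1$ we have $J\in\mathcal W$, so $\Delta(I,J)$ can be made arbitrarily small with $I\in\Sigma(E)$. This completes the proof of Theorem 2.5.

**Step 4: universality.**

By (2.1), it suffices to approximate $m$ by a solution with the same initial state and an unrestricted input $J$. The trajectory $m$ is a limit in $Y$ of functions

$$\tilde m=e^{-\alpha t}m(0)+\mu\mathcal Vg,$$

where $g$ is a simple function of $(x,t)$ with bounded support. Such an $\tilde m$ solves (NF) with $J=\mu g-Kf(\tilde m)$. If $\sigma$ is a right inverse of $f$ with $\sigma(0)=0$, then $\tilde m$ solves (AB) with $J=\sigma(g)-\omega*\tilde m$. ∎

### A.4. Proof of the negative parts of Theorems 2.3 and 2.4

We take $a_0=0$. Replacing $(f,a,I)$ by $(-f(-\,\cdot),-a,-I)$ exchanges the two tails.

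For (AB), if $f\ge-c$ with $c\ge0$, every solution satisfies $a\ge-\mu c/\alpha$. This excludes universality and completes the proof of Theorem 2.4.

We turn to (NF). Fix a ball $B\subset F$. By Lemma B.2, there is $\phi\in\Sigma(B)$ such that $\psi=K^*\phi\in L^q$ satisfies $1\le\psi\le2$ on $E$. For any input on $E$,

$$\Big(\frac d{dt}+\alpha\Big)\int a\phi=Q(t)+\int_F\psi f(a),\qquad Q(t):=\int_E\psi f(a(t)). \tag{A.4}$$

If $f\ge-c$, it follows that

$$\int a(T)\phi\ge-C-C\int_0^T\|a(t)\|_{L^p(F)}\,dt.$$

This inequality is preserved by limits in $\|\cdot\|_F$. It fails for $m=-n(t/T)^n\phi$ when $n$ is large. This proves Theorem 2.3(3).

Now let $I$ be a constant input on $E$, and put $N=1+\|a\|_F$. Below, $C_0$ denotes constants that depend only on the equation, on $T$, $p$, $E$ and on $\phi$. Constants $C$ may also depend on the times that we fix. Neither depends on $I$. The function $Q$ is continuous, and (A.4) gives

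$$\Big|\int_t^{t'}Q\Big|\le C_0N\qquad\text{for all }t,t'\in[0,T]. \tag{A.5}$$

Suppose that the tail conditions fail. We will find $0<t_1<t_2\le T$, independent of $I$, such that

$$\Big\|\frac{a(t_2)}{\theta(t_2)}-\frac{a(t_1)}{\theta(t_1)}\Big\|_{L^\infty(F)}\le CN. \tag{A.6}$$

This inequality is also preserved by limits in $\|\cdot\|_F$. It fails for $m=\theta^2v$ with $v\in L^p(F)\setminus L^\infty(F)$. It therefore completes the proof of Theorem 2.3(1).

**Case 1: (T1) fails.** Say $f_-(2s)-f_-(s)\le c$ for all $s>0$. Then

$$|f_-(\lambda s)-f_-(s)|\le c\,(1+|\log_2\lambda|)\qquad(\lambda>0,\ s\ge0). \tag{A.7}$$

Let $t_0\le T/2$ be small, and put $r_0=\theta(t_0)$. By the contraction principle, there is $\tilde I\in L^p$ with

$$\tilde I=I+K\big(\mathbf 1_Ef(r_0\tilde I)\big).$$

The function $h=a-\theta\tilde I$ then satisfies

$$h=\mathcal VK\big[f(a)-\mathbf 1_Ef(r_0\tilde I)\big].$$

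In particular, $h\in C([0,T];L^\infty)$. Let $\tilde I^\pm$ be the positive and negative parts of $\tilde I$, and set

$$\Phi_\pm(r)=\int_E\psi\,f_\pm(r\tilde I^\pm),\qquad P_\pm(t)=\Phi_\pm(\theta(t))-\Phi_\pm(r_0),\qquad X=\int_0^{2t_0}|P_+|.$$

The functions $\Phi_\pm$ are non-decreasing, and (A.7) gives $\int_0^{2t_0}|P_-|\le C$. Since $\psi\ge1$ on $E$,

$$\|f(a(t))-f(r_0\tilde I)\|_{L^1(E)}\le|P_+(t)|+|P_-(t)|+|E|\,\|h(t)\|_\infty.$$

The operator $K$ maps both $L^1(E)$ and $L^p(F)$ boundedly into $L^\infty$. Gronwall's lemma therefore gives

$$\sup_{t\le2t_0}\|h(t)\|_\infty\le C_0X+CN. \tag{A.8}$$

On the other hand,

$$\big|Q(t)-\Phi_+(\theta(t))+\Phi_-(\theta(t))\big|\le2|E|\,\|h(t)\|_\infty. \tag{A.9}$$

Integrate the expression inside the absolute value against $\operatorname{sign}(t-t_0)$ over $[0,2t_0]$. The constants $\Phi_\pm(r_0)$ contribute nothing, and $\operatorname{sign}(t-t_0)P_+=|P_+|$. By (A.5) and (A.8),

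$$X\le CN+4|E|\,t_0\,C_0X.$$

Fix $t_0$ so small that the last term is at most $X/2$. Then $X\le CN$, and $\|h(t)\|_\infty\le CN$ for $t\le2t_0$. Since $a/\theta=\tilde I+h/\theta$, inequality (A.6) holds with $t_1=t_0$ and $t_2=2t_0$.

**Case 2: (T1) holds and (T2) fails.** Say $\overline\gamma_-<\gamma_1<\gamma_2<\underline\gamma_+$. Define $h$ and $\Phi_\pm$ as above, with $I$ in place of $\tilde I$, and put $\Phi=\Phi_++\Phi_-$. Now $h=\mathcal VKf(a)$, and (A.9) still holds.

By the definition of the indices, there are $c_1,C_1>0$, independent of $I$, such that for all $r>0$ and $\lambda\ge1$,

$$\Phi_+(\lambda r)\ge c_1\lambda^{\gamma_2}\big(\Phi_+(r)-C_1\big),\qquad\Phi_-(\lambda r)\le C_1\lambda^{\gamma_1}\big(\Phi_-(r)+1\big). \tag{A.10}$$

The additive constants account for the points of $E$ where $r|I|<s_0$.

Gronwall's lemma and the monotonicity of $\Phi$ give

$$\|h(t)\|_\infty\le C_0\,t\,\big(\Phi(\theta(t))+N\big). \tag{A.11}$$

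Fix $t_0\le T$ with $2|E|C_0t_0\le\frac13$. For each $\tau\le t_0$, estimate (A.5) provides $t\in[\tau/2,\tau]$ with $|Q(t)|\le C_0N/\tau$. At $r=\theta(t)$, estimates (A.9) and (A.11) give $|\Phi_+(r)-\Phi_-(r)|\le\frac13\Phi(r)+C_0N/\tau$. Hence

$$\Phi_\pm(r)\le2\Phi_\mp(r)+C_0N/\tau. \tag{A.12}$$

Let $r_2$ be obtained in this way from $t_0$, and $r_1$ from a smaller time $\tau$. Then

$$\frac{\theta(t_0/2)}{\theta(\tau)}\le\lambda:=\frac{r_2}{r_1}\le\frac{\theta(t_0)}{\theta(\tau/2)}.$$

Fix $\tau$, independently of $I$, so small that $\lambda\ge1$ and $c_1\lambda^{\gamma_2}\ge8C_1\lambda^{\gamma_1}$ throughout this range. By (A.10) and (A.12),

$$c_1\lambda^{\gamma_2}\Phi_+(r_1)\le\Phi_+(r_2)+C\le2\Phi_-(r_2)+CN\le4C_1\lambda^{\gamma_1}\Phi_+(r_1)+CN.$$

Thus $\Phi_+(r_1)\le CN$, and (A.12) gives $\Phi(r_1)\le CN$. By (A.11), $\|h(t)\|_\infty\le CN$ for $t\le\tau/2$. Since $a=h$ on $F$, inequality (A.6) holds with $t_1=\tau/4$ and $t_2=\tau/2$. ∎

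### A.5. Proof of Corollary 2.6

For the first assertion we may assume that $E$ is bounded. Theorem 2.3 gives an input $I$ on $E$, with one or two steps, such that $\|a_I(T)-a_1\|_{L^p(F)}<\varepsilon$. Put $u=\mathbf 1_E(a_1-a_I(T))$, and add $\tau^{-1}\mathbf 1_{(T-\tau,T]}\,u$ to the input.

The resulting change of drive has norm at most $\tau\|u\|_p$ in $L^1(0,T;L^p)$. Its value at time $T$ tends to $u$ as $\tau\to0$. By (B.1), the final state tends to $a_I(T)+u$, which is at distance less than $\varepsilon$ from $a_1$.

If $|F|=0$, the same argument works with $I=0$, for every $f$ and $\omega$. If $|F|>0$ and $f$ is bounded, (2.2) excludes approximate controllability. ∎

### A.6. Proof of Theorem 2.7

Let $\beta=f'(0)$. For part 1, replace $E$ by a bounded subset of positive measure. Apply Theorem 2.3(1) to the transfer function $s\mapsto\beta s$, with accuracy $\varepsilon/2$. By Section A.3, the input $I$ can be taken simple. Then use (B.3) with $b=e^{-\alpha t}m(0)+\theta I$.

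We prove part 2 in three steps.

**Step 1: nonnegative combinations of the functions $f(s\theta)$, $s\in\mathbb R$, are dense in $L^1(0,T)$.**

Since $f$ is bounded and Lipschitz and $\beta>0$, we have for $0<\gamma<1$

$$\int_0^\infty f(\pm s\theta)\,s^{-1-\gamma}\,ds=\pm c_\pm\theta^\gamma,\qquad c_\pm=\int_0^\infty f_\pm(s)\,s^{-1-\gamma}\,ds\in(0,\infty).$$

So the closed convex cone generated by the functions $f(s\theta)$ contains the linear span of the $\theta^\gamma$. Suppose that $k\in L^\infty(0,T)$ annihilates this span. Then the holomorphic function $\gamma\mapsto\int k\theta^\gamma$ vanishes on $\operatorname{Re}\gamma>0$, and in particular at all positive integers. The Weierstrass theorem gives $k=0$.

**Step 2: sparse constant inputs imitate time-dependent firing on $E$.**

Consider finite sums

$$u=\sum_{i,j}\lambda_{ij}f(s_{ij}\theta)\,\mathbf 1_{G_i},\qquad\lambda_{ij}\ge0,$$

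with disjoint bounded sets $G_i\subset E$. By Step 1, they are dense in $L^1(0,T;L^2(E))$. Fix one of them. For small $\delta$, Lemma B.3 gives disjoint sets $G_{ij}\subset G_i$ with

$$|G_{ij}|=\delta\lambda_{ij}|G_i|,\qquad\|K(\mathbf 1_{G_{ij}}-\delta\lambda_{ij}\mathbf 1_{G_i})\|_2\le\delta^2.$$

The constant input $I_\delta=\sum s_{ij}\mathbf 1_{G_{ij}}$ vanishes outside a set of measure $O(\delta)$, and

$$\mathcal VKf(\theta I_\delta)=\delta\,\mathcal VKu+O(\delta^2)\quad\text{in }Y.$$

By (B.2) with $b=0$, its solution $a=S(\theta I_\delta)$ satisfies $\|a-S(\delta\mathcal VKu)\|_F=O(\delta^{3/2})$. Writing $A=-\alpha+\beta K$, we deduce from (B.3) that

$$\delta^{-1}a(T)\longrightarrow\int_0^Te^{(T-t)A}Ku(t)\,dt\quad\text{in }L^2(F). \tag{A.13}$$

**Step 3: the limits in (A.13) are dense in $L^2(F)$.**

The right-hand side is a bounded linear function of $u\in L^1(0,T;L^2(E))$. Let $\phi\in L^2(F)$ be orthogonal to its range. Since $\omega$ is even, $K$ is self-adjoint, and so $Ke^{tA}\phi=0$ on $E$ for $0\le t\le T$. Multiplying by $e^{\alpha t}$ and differentiating at $t=0$ gives $K^n\phi=0$ on $E$ for all $n\ge1$.

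For $\eta>0$, let $\chi_\eta(s)=\operatorname{sign}(s)\max(|s|-\eta,0)$. On $[-\|K\|,\|K\|]$, this function is a uniform limit of polynomials without constant term. Hence $\chi_\eta(K)\phi=0$ on $E$.

By the Riemann–Lebesgue lemma, the multiplier $\chi_\eta(\mu\widehat\omega)$ has compact support. Thus $\chi_\eta(K)\phi$ is real analytic. It vanishes on a set of positive measure, so it vanishes identically. Letting $\eta\to0$ gives $K\phi=0$, and (U) gives $\phi=0$. This proves the positive assertion.

Finally, suppose that $\phi\ne0$ violates (U). Then $\int a(T)\phi=0$ for $a_0=0$ and every input on $E$. The target $a_1=\phi$ cannot be approximated. ∎

## Appendix B. Some properties of the solution map and of the kernel

**Lemma B.1.** *For each $b\in Y$, the equation $a=b+\mathcal VKf(a)$ has a unique solution $S(b)\in Y$, and $S(0)=0$. With $\kappa=\mu\|\omega\|_1$,*

$$\big\|(S(b)-b)-(S(b')-b')\big\|\le\kappa e^{\kappa T}\int_0^T\|b-b'\|_p\,dt. \tag{B.1}$$

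*In particular, $S$ is Lipschitz. If $z\in Y$ vanishes outside a set $G$ of finite measure, then*

$$\big\|S(b+z)-z-S\big(b+\mathcal VKf(z)\big)\big\|\le C\,|G|^{1/q}\,\|b+\mathcal VKf(z)\|, \tag{B.2}$$

*where $C$ does not depend on $b$, $z$ or $G$. If $\beta=f'(0)$ exists and $S_\beta$ is the solution map for $s\mapsto\beta s$, then*

$$\delta^{-1}S(\delta b)\to S_\beta(b)\quad\text{in }Y\text{ as }\delta\to0. \tag{B.3}$$

*Proof.* Existence and uniqueness follow by Picard iteration. The functions $h=S(b)-b$ and $h'=S(b')-b'$ satisfy

$$\|h(t)-h'(t)\|_p\le\kappa\int_0^t\big(\|b-b'\|_p+\|h-h'\|_p\big)\,ds.$$

Gronwall's lemma gives (B.1).

For (B.2), put $a=S(b+z)-z$ and $\bar a=S(b+\mathcal VKf(z))$. Then

$$a-\bar a=\mathcal VK\big[f(z+a)-f(z+\bar a)\big]+\mathcal VKe,\qquad e=f(z+\bar a)-f(z)-f(\bar a).$$

The function $e$ vanishes outside $G$, and $|e|\le2|\bar a|$ however large $z$ is. By the inequalities of Young and Hölder,

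$$\|Ke(t)\|_p\le\mu\|\omega\|_p\|e(t)\|_1\le2\mu\|\omega\|_p\,|G|^{1/q}\,\|\bar a\|.$$

Gronwall's lemma and the bound $\|\bar a\|\le C\|b+\mathcal VKf(z)\|$ give (B.2).

For (B.3), put $\bar a=S_\beta(b)$. The functions $f_\delta(s)=f(\delta s)/\delta$ are $1$-Lipschitz, so Gronwall's lemma gives

$$\|\delta^{-1}S(\delta b)-\bar a\|\le C\int_0^T\|f_\delta(\bar a)-\beta\bar a\|_p\,dt.$$

The right-hand side tends to zero by dominated convergence. ∎

**Lemma B.2.** *Assume (K), and let $G$ be bounded with $|G|>0$. Then $K\Sigma(G)$ and $K^*\Sigma(G)$ are dense in $L^p(\mathbb R^d)$ and in the space $C_0(\mathbb R^d)$ of continuous functions vanishing at infinity.*

*Proof.* It suffices to treat $K$. Since $\widehat\omega\in L^1$, we have $\omega\in C_0$, so $K\Sigma(G)\subset L^p\cap C_0$. Let $\phi$ be an element of $L^q$, or a finite measure, that annihilates $K\Sigma(G)$. Then $K^*\phi=0$ almost everywhere on $G$.

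In the first case $q\le2$, and the Hausdorff–Young inequality gives $\widehat\phi\in L^p$. In the second case $\widehat\phi\in L^\infty$. In both cases the Fourier transform $\mu\,\overline{\widehat\omega}\,\widehat\phi$ of $K^*\phi$ is integrable against $e^{r|\xi|/2}$. Thus $K^*\phi$ is real analytic, and it vanishes identically because $|G|>0$. Since $\widehat\omega\ne0$ almost everywhere, $\phi=0$. The Hahn–Banach theorem completes the proof. ∎

**Lemma B.3.** *Let $G$ be bounded and measurable, let $\lambda_1,\dots,\lambda_n\ge0$ satisfy $\sum\lambda_j\le1$, and let $\varepsilon>0$. There are disjoint sets $G_j\subset G$ with*

$$|G_j|=\lambda_j|G|,\qquad\|K(\mathbf 1_{G_j}-\lambda_j\mathbf 1_G)\|_p\le\varepsilon.$$

*Proof.* Divide $G$ into finitely many pieces of diameter at most $\ell$. Assign disjoint fractions $\lambda_1,\dots,\lambda_n$ of each piece to $G_1,\dots,G_n$. The function $\mathbf 1_{G_j}-\lambda_j\mathbf 1_G$ has modulus at most $1$ and integral zero on each piece. By Minkowski's inequality,

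$$\|K(\mathbf 1_{G_j}-\lambda_j\mathbf 1_G)\|_p\le\mu\,|G|\sup_{|y|\le\ell}\|\omega(\cdot-y)-\omega\|_p.$$

The right-hand side tends to zero with $\ell$. ∎
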